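# Certify-Switch: Distribution-Dependent and Distribution-Free Optimality, with Exact Constants, in General Bandit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit strategy is bi-optimal if its regret matches both the logarithmic lower bound on each fixed problem and the minimax regret in the worst case. Such strategies have been built one model at a time, and up to a multiplicative factor in the worst case. We prove that bi-optimality is a general phenomenon and that no factor needs to be lost. Consider any uniformly integrable model of $K$-armed bandit problems, parametric or not, structured or not, and let $V_T$ be its exact minimax regret. We construct a strategy with worst-case regret at most $V_T+4K\ln_+^2V_T+1$. It attains the constant of Graves and Lai (1997) on every problem that has a single optimal arm and satisfies a continuity condition. In unstructured models, several optimal arms are allowed, at an extra cost of $K\ln^2T$. In structured models, we show that they can make bi-optimality impossible. We also give an anytime version, and the results extend to general feedback. Finally, for every closed, convex and uniformly integrable set of reward distributions, we give an anytime index policy that is bi-optimal with a universal constant in its distribution-free bound. This covers heavy-tailed rewards.

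**Keywords:** stochastic bandits, minimax regret, asymptotic optimality, non-parametric models, structured bandits

## 1. Introduction, Related Work, and Summary of the Results

Two lower bounds govern stochastic bandits. On a fixed problem, a reasonable strategy suffers a regret of at least about $c\ln T$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996; Graves and Lai, 1997). At a fixed horizon, the worst-case regret of any strategy is at least the minimax regret $V_T$. Both $c$ and $V_T$ depend on the model, that is, on the set of problems deemed possible.

Garivier, Hadiji, Ménard, and Stoltz (2022) proved that their KL-UCB-Switch policy attains $c$ exactly, and $V_T$ up to a numerical factor, in the model of all distributions over $[0,1]$. Their proof uses a variational formula specific to this model, together with the MOSS policy of Audibert and Bubeck (2009). We ask whether the two viewpoints can be reconciled in other models, and how much worst-case regret this costs. We find that they can be under weak assumptions, and that the cost is polylogarithmic in $V_T$.

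### 1.1 Literature Review

*Distribution-dependent optimality.* For bounded rewards, see Cappé et al. (2013) and Honda and Takemura (2015). For heavy-tailed rewards, see Agrawal, Juneja, and Koolen (2021). Ramdas (2026) characterizes the unstructured models in which the lower bound is attainable. He shows that a lower semicontinuity property suffices, and that the bound cannot be attained in some models.

For structured models, attaining strategies were given by Graves and Lai (1997), Lattimore and Szepesvári (2017), Combes et al. (2017), Dong and Ma (2023), and Wagenmaker and Foster (2023). These works assume a parametric form, or conditions on likelihood ratios and covering numbers.

*Distribution-free optimality.* The minimax regret is of order $\sqrt{KT}$ for bounded rewards. It is of order $K^{1-1/q}T^{1/q}$ under a moment bound of order $q\in(1,2]$ (Bubeck et al., 2013; Wei and Srivastava, 2021).

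*Both at once.* Bi-optimal strategies are known for one-parameter exponential families (Ménard and Garivier, 2017), Gaussian rewards (Lattimore, 2018; Jin et al., 2021), and rewards in $[0,1]$ (Garivier et al., 2022). In linear bandits, the asymptotically optimal strategies of Tirinzoni et al. (2020) and Kirschner et al. (2021) have worst-case regrets of order $\sqrt T$, up to logarithmic and dimensional factors. Each of these results concerns a specific model and loses a multiplicative factor with respect to $V_T$.

Our *main contribution*, Theorems 1 and 2, removes both limitations. It requires no convexity, domination or entropy condition. A *second contribution*, Theorems 3 and 4, is an index policy for all compact convex unstructured models. To our knowledge, it is the first bi-optimal strategy for heavy-tailed rewards.

*Ideas taken from earlier work.* Designing a test from a short pilot sample goes back to Chernoff (1959) and Kiefer and Sacks (1963). The strategies closest to ours are those of Lattimore and Szepesvári (2017) and Dong and Ma (2023), which estimate, test, and fall back on UCB. Tests based on weak neighborhoods appear in Zeitouni and Gutman (1991). Randomized doubling is a standard device for online algorithms. Our index policy uses the modulus of continuity of Donoho and Liu (1991), the affine estimators of Juditsky and Nemirovski (2009), and a combination of confidence intervals in the manner of Devroye et al. (2016). Its analysis follows the regret decompositions of Garivier et al. (2022).

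### 1.2 Outline of the Article

Section 2 describes the strategies and states the results. Section 3 collects the tools. Sections 4 and 5 prove the distribution-free and the distribution-dependent bounds, respectively. Section 6 discusses the construction, proves the impossibility result, and lists what remains open.

## 2. Setting and Statement of the Main Results

There are $K\geqslant2$ arms. A problem is a vector $\underline\nu=(\nu_1,\dots,\nu_K)$ of distributions over a Polish space $\mathcal Y$. Pulling arm $a$ reveals an independent draw from $\nu_a$. A *model* is a known set $\mathcal M$ of problems, with mean payoffs $\mu_a:\mathcal M\to\mathbb R$.

We write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$, and we denote by $S^\star(\underline\nu)$ the set of optimal arms. With $N_a(T)$ the number of pulls of arm $a$ in $T$ rounds, the regret and the minimax regret are
$$R_T(\underline\nu)=\sum_{a=1}^K\Delta_a(\underline\nu)\,\mathbb E_{\underline\nu}[N_a(T)],\qquad V_T=\inf_{\text{strategies}}\ \sup_{\underline\nu\in\mathcal M}R_T(\underline\nu).$$

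We write $\nu(f)=\int f\,\mathrm d\nu$ and $\ln_+=\max\{\ln,0\}$. Weak convergence is metrized by
$$\rho(\nu,\nu')=\sup\bigl\{\nu(f)-\nu'(f)\ :\ f:\mathcal Y\to[0,1]\text{ is 1-Lipschitz}\bigr\}.$$
For vectors, $\rho$ denotes the maximum over the arms.

**Standing assumption.** The distributions occurring in $\mathcal M$ form a tight family, and the $\mu_a$ are uniformly continuous for $\rho$. The gaps are then bounded, and we rescale the payoffs so that they are at most $1$.

A *bandit model* has $\mathcal Y=\mathbb R$ and $\mu_a=\mathrm E(\nu_a)$, the expectation of $\nu_a$. Uniform integrability then implies the standing assumption, because for $b\geqslant1$,
$$|\mathrm E(\nu)-\mathrm E(\nu')|\leqslant2b\,\rho(\nu,\nu')+\int(|y|-b)^+\,\mathrm d(\nu+\nu')(y).\tag{1}$$
A bandit model is *unstructured* if $\mathcal M=\mathcal D^K$ for some set $\mathcal D$ of distributions.

*The distribution-dependent lower bound.* For a set $S$ of arms, let $\mathrm{Alt}(S)$ be the set of problems of $\mathcal M$ in which no arm of $S$ is optimal. Let $\mathcal B(\underline\nu)$ consist of the elements of $\mathrm{Alt}(S^\star(\underline\nu))$ that coincide with $\underline\nu$ on the arms of $S^\star(\underline\nu)$. The Graves–Lai constant is
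$$c(\underline\nu)=\inf\Bigl\{\sum_a\eta_a\Delta_a(\underline\nu)\ :\ \eta\in(0,\infty)^K,\ \ \sum_a\eta_a\mathrm{KL}(\nu_a,\nu'_a)\geqslant1\ \text{ for all }\underline\nu'\in\mathcal B(\underline\nu)\Bigr\}.\tag{2}$$
If a strategy has regret $o(T^\alpha)$ for every $\alpha>0$ on every problem, then $\liminf R_T(\underline\nu)/\ln T\geqslant c(\underline\nu)$. The argument is recalled in Section 3.1. In an unstructured model,
$$c(\underline\nu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_{\inf}(\nu_a,\mu^\star)},\qquad\mathcal K_{\inf}(\nu,\mu)=\inf\bigl\{\mathrm{KL}(\nu,\nu'):\nu'\in\mathcal D,\ \mathrm E(\nu')>\mu\bigr\}.$$

*Regular problems.* Define $\overline{\mathcal B}(\underline\nu)$ and $\overline c(\underline\nu)$ in the same way, with $\mathrm{Alt}(S^\star(\underline\nu))$ replaced by its weak closure. This closure is at a positive distance from $\underline\nu$, so $\overline c(\underline\nu)$ is finite by Pinsker's inequality. Our upper bounds are stated with $\overline c$, and we call $\underline\nu$ *regular* if $\overline c(\underline\nu)=c(\underline\nu)$. Here are some cases where this holds.

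- In a finite model, every problem is regular.
- Let $\mathcal M=\mathcal D^K$ with $\mathcal D$ weakly closed. Then $\overline c\leqslant\sum_{a:\Delta_a>0}\Delta_a/\mathcal K^{\geqslant}_{\inf}(\nu_a,\mu^\star)$, where $\mathcal K^{\geqslant}_{\inf}$ is defined with the constraint $\mathrm E(\nu')\geqslant\mu$. The two infima agree wherever the monotone function $\mathcal K_{\inf}(\nu_a,\cdot)$ is continuous, hence for all but countably many $\mu^\star$.
- If $\mathcal D$ is also convex, they agree for every $\mu^\star<\max_{\mathcal D}\mathrm E$. Indeed, mixing $\nu'$ with weight $s$ of a distribution of maximal expectation raises the divergence by at most $-\ln(1-s)$.
- Consider unit-variance Gaussian arms whose vector of means lies in a compact convex set $\Theta$, as in linear or Lipschitz bandits. A problem with single optimal arm $a^\star$ is regular if $\max\{\theta_a:\theta\in\Theta,\ \theta_{a^\star}=\mu^\star\}\neq\mu^\star$ for all $a\neq a^\star$. Indeed, a small move towards one of these maximizers takes any element of $\overline{\mathcal B}$ into $\mathcal B$.

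### 2.1 The Certify-Switch Algorithm

The algorithm tries to certify cheaply that a set $S$ contains an optimal arm. If it does not succeed, it switches to a minimax strategy.

*Precision levels.* Let $\delta_n$ be the supremum of $\mathbb E[\rho(\widehat\nu_n,\nu)]$ over the distributions $\nu$ occurring in $\mathcal M$, where $\widehat\nu_n$ is the empirical distribution of $n$ draws from $\nu$. For an integer $m\geqslant1$, called the precision, let
$$r_m=\max\Bigl\{m^{-1/5},\ 4\sup_{n\geqslant m}\delta_n\Bigr\},\qquad p_m=K\sum_{n\geqslant m}\mathrm e^{-n^{3/5}}.$$
Let $\varepsilon_m$ be the supremum of $|\Delta_a(\underline\nu)-\Delta_a(\underline\nu')|$ over all arms and all pairs of problems within $8r_m$ of each other. Let $A_m=\min\{m,\varepsilon_m^{-1/2}\}$. Lemma 5 shows that $r_m\to0$, so $\varepsilon_m\to0$ and $A_m\to\infty$.

Fix a finite $r_m$-net of $\mathcal M$. A *sample* is a collection of fresh observations from every arm, identified with its vector of empirical distributions. Its *center* is a nearest point of the net. A sample *confirms* a point $\underline\xi$ of the net if it lies within $4r_m$ of it.

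*Plans.* The *neighbors* of $\underline\xi$ are the problems of $\mathcal M$ within $5r_m$ of it. Let $S$ be the set of arms that are optimal for some neighbor. A vector $\eta\in(0,m]^K$ is *safe* if $\eta_a\geqslant A_m$ for all $a\in S$, and if
$$\sum_a\eta_a\mathrm{KL}(\zeta_a,\nu'_a)\geqslant1\tag{3}$$
for every $\underline\nu'\in\mathrm{Alt}(S)$ and every vector $\underline\zeta$ of distributions, in $\mathcal M$ or not, within $4r_m$ of $\underline\xi$.

The vector $(m,\dots,m)$ is safe. Indeed, such a $\underline\nu'$ is not a neighbor, so $\rho(\underline\zeta,\underline\nu')\geqslant r_m$, while $\mathrm{KL}\geqslant2\rho^2$.

The *price* of $\eta$ is the supremum of $\sum_a\eta_a\Delta_a$ over the neighbors. We fix a safe $\eta$ whose price $\gamma$ is within $1/m$ of the infimum. The triple $(S,\eta,\gamma)$ is the *plan* of $\underline\xi$. As the net is finite, these choices raise no measurability issue.

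*Two versions.* In the *general version*, only singletons $S$ are *eligible*. In the *unstructured version*, which requires $\mathcal M=\mathcal D^K$, all non-empty sets are eligible.

Given a strategy $\pi$, let $\pi_S$ run $\pi$ but serve each request for an arm outside $S$ by pulling arm $\min S$. If $S$ is eligible and contains an optimal arm, then $\pi_S$ obeys any worst-case bound that $\pi$ obeys. For a singleton, its regret is zero. In an unstructured model, $\pi$ simply faces another element of $\mathcal D^K$.

> **Algorithm 1: Certify-Switch (known horizon)**
>
> **Input:** a strategy $\pi$ with worst-case regret at most $V_T+1/2$ at horizon $T$.
>
> Set the precision to $m=\lceil(\ln\ln T)^2/4\rceil$.
>
> **For** $n=m,2m,4m,\dots$, as long as $n\leqslant\ln_+^2V_T$, make the following *attempt*.
> 1. Draw a *pilot* sample with $n$ observations per arm. Let $\underline\xi$ be its center, with plan $(S,\eta,\gamma)$.
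> 2. If $S$ is eligible and $\gamma\ln T\leqslant V_T$, draw a *check* sample with $n+\lfloor\eta_a\ln T\rfloor$ observations from each arm $a$. If it confirms $\underline\xi$, leave the loop and run $\pi_S$ until the end.
>
> **If** nothing was confirmed, run $\pi$ until the end.

Since $m^{3/5}/\ln\ln T\to\infty$, there is a $T_0$, depending only on $K$, such that
$$1\leqslant m\leqslant\ln T\quad\text{and}\quad p_m\,(2Km\ln T+1)\leqslant1/2\qquad\text{for all }T\geqslant T_0.\tag{4}$$
For $T<T_0$, we just run $\pi$.

### 2.2 Regret Bounds for a Known Horizon

**Theorem 1 (Bi-optimality with exact constants).**

*(a) In every model, the general version of Certify-Switch satisfies, for all $T\geqslant1$,*
$$\sup_{\underline\nu\in\mathcal M}R_T(\underline\nu)\leqslant V_T+4K\ln_+^2V_T+1.\tag{5}$$
*On every problem with a single optimal arm, it also satisfies*
$$\limsup_{T\to\infty}\frac{R_T(\underline\nu)}{\ln T}\leqslant\overline c(\underline\nu).\tag{6}$$

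*(b) In every unstructured model, the unstructured version satisfies (6) on all problems. It satisfies (5) with the additional term $\min\{V_T,\ K\ln^2T\}$.*

Nothing is assumed about the growth of $V_T$. Whenever $V_T\to\infty$, even logarithmically, the bound (5) equals $(1+o(1))V_T$. For rewards in $[0,1]$, part (b) replaces the bound $(K-1)+23\sqrt{KT}$ of KL-UCB-Switch by $V_T+O(K\ln^2T)$. The restriction to a single optimal arm in part (a) cannot be removed, see Proposition 9.

### 2.3 An Anytime Version

Garivier et al. (2022) point out that a standard doubling trick spoils the constant in front of $\ln T$. We avoid this loss by restarting at rare random times.

Let $\pi$ be an anytime strategy, and let $g$ and $B$ be the functions specified in Theorem 2. Choose integers $3\leqslant t_1<t_2<\cdots$ such that
$$\ln t_{i+1}\geqslant2\ln t_i,\qquad B(t_{i+1})\geqslant2B(t_i),\qquad 8Ki^2\ln T\leqslant g(T)\ \text{ for all }T\geqslant t_i.\tag{7}$$
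Split this sequence into consecutive groups of sizes $1,2,3,\dots$, and draw $\tau_m$ uniformly from the $m$-th group. The algorithm proceeds in *steps*. A step consists of some sampling pulls, possibly none, followed by one more pull, called its *move*.

> **Algorithm 2: Certify-Switch (anytime)**
>
> A main copy of $\pi$ makes the moves of the steps $t<\tau_1$.
>
> *Stage* $m$ consists of the steps $\tau_m\leqslant t<\tau_{m+1}$. It uses precision $m$ and its own samples. It begins with a pilot sample of $m$ observations per arm, with center $\underline\xi$ and plan $(S,\eta,\gamma)$. The plan is initially *alive* if $S$ is eligible. At step $t$:
> 1. If the plan is alive, extend the check sample to $m+\lfloor\eta_a\ln t\rfloor$ observations from each arm $a$. If it confirms $\underline\xi$, set $S_t=S$. Otherwise, the plan is no longer alive.
> 2. If the plan is not alive, extend a *backup* sample to $\lceil2m\ln t\rceil$ observations per arm. Let $S_t$ be the set in the plan of its center.
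> 3. If $S_t$ is eligible, the move is made by a copy of $\pi_{S_t}$ reserved for the pair $(m,S_t)$. Otherwise, it is made by the main copy of $\pi$.
>
> Each copy only sees the outcomes of its own moves.

**Theorem 2 (Anytime bounds).**

*(a) Let $g\geqslant0$ satisfy $g(T)/\ln T\to\infty$, and take $B=\ln$. For every anytime strategy $\pi$, with regret $R_T^\pi$, the general version of Algorithm 2 satisfies*
$$R_T(\underline\nu)\leqslant R^\pi_T(\underline\nu)+g(T)\qquad\text{for all }\underline\nu\in\mathcal M\text{ and }T\geqslant1.$$
*It satisfies (6) on every problem with a single optimal arm.*

*(b) Let the model be unstructured. Assume that $\sup_{\mathcal M}R^\pi_T\leqslant B(T)$ for all $T$, where $B$ is non-decreasing and $B(T)/\ln T\to\infty$. Take $g(T)=\sqrt{B(T)\ln T}$. Then the unstructured version satisfies (6) on all problems, and $\sup_{\mathcal M}R_T\leqslant(1+o(1))B(T)$.*

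If $V_T\to\infty$, some anytime $\pi$ has worst-case regret at most $4V_T+2$. To obtain it, run for $k=0,1,\dots$ a strategy with horizon $\max\{T:V_T\leqslant2^k\}$ and regret at most $2^k+2^{-k}$. So whenever $V_T/\ln T\to\infty$, Theorem 2 gives an anytime strategy with worst-case regret at most $(4+o(1))V_T$.

### 2.4 An Anytime Index Policy for Convex Models

The strategies above take a minimax strategy as an input. We now give one that does not. Let $\mathcal M=\mathcal D^K$, where $\mathcal D$ is weakly closed and uniformly integrable, and where not all expectations are equal. The closed convex hull $\mathcal C$ of $\mathcal D$ is uniformly integrable and weakly compact. With $h^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2\in[0,2]$, let
$$\omega(x)=\sup\bigl\{\mathrm E(\nu')-\mathrm E(\nu)\ :\ \nu,\nu'\in\mathcal C,\ h^2(\nu,\nu')\leqslant x\bigr\}.$$

*A MOSS-type index.* Let $N$ be the largest power of $2$ not exceeding $N_a(t)$. Let $\widetilde\mu_{a,N}$ be the estimator of Lemma 8, applied to the first $N$ rewards of arm $a$. We set
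$$U^{\mathrm M}_a(t)=\widetilde\mu_{a,N}+4\,\omega\!\left(\frac{3+\ell_{t,N}}N\right),\qquad\ell_{t,N}=\ln_+\frac t{KN}.$$

*A KL-UCB-type index.* Let $f_1,f_2,\dots$ enumerate the bounded continuous piecewise linear functions with finitely many nodes, all with rational coordinates. With $\widehat\nu_{a,n}$ the empirical distribution of the first $n$ rewards of arm $a$, let
$$D_{a,n}(\nu')=\sup_{j\geqslant1}\Bigl\{n\bigl(\widehat\nu_{a,n}(f_j)-\ln\nu'(\mathrm e^{f_j})\bigr)-\ln\bigl(j(j+1)\bigr)\Bigr\},$$
$$U^{\mathrm{KL}}_a(t)=\max\bigl\{\mathrm E(\nu')\ :\ \nu'\in\mathcal D,\ D_{a,N_a(t)}(\nu')\leqslant\ln(t\ln^2t)\bigr\}.$$
The maximum of the empty set is taken to be $\min_{\mathcal D}\mathrm E$. Since $D_{a,n}$ is jointly lower semicontinuous in the data and in $\nu'$, the maximum exists and is measurable.

The policy *KL-UCB-Min* pulls each arm once. At each round $t+1>K$, it pulls an arm maximizing $U_a(t)=\min\{U^{\mathrm M}_a(t),U^{\mathrm{KL}}_a(t)\}$.

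**Theorem 3 (Distribution-free bound).** *For all $T\geqslant K\geqslant2$, KL-UCB-Min satisfies*
$$\sup_{\underline\nu\in\mathcal D^K}R_T(\underline\nu)\leqslant480\,T\,\omega(K/T).$$
*If $\mathcal D$ is convex, then $V_T\geqslant T\,\omega(K/T)/24$.*

**Theorem 4 (Distribution-dependent bound).** *For every problem in $\mathcal D^K$ and every suboptimal arm $a$, KL-UCB-Min satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\ln T}\leqslant\frac1{\mathcal K^{\geqslant}_{\inf}(\nu_a,\mu^\star)}.$$

*Example: heavy tails.* Let $\mathcal D=\{\nu:\int|y|^q\,\mathrm d\nu\leqslant2^{-q}\}$ with $q\in(1,2]$. For two elements with densities $u$ and $v$, Hölder's inequality gives
$$\int|y|\,|u-v|\leqslant\Bigl(\int|y|^q(u+v)\Bigr)^{1/q}\Bigl(\int\frac{(u-v)^2}{u+v}\Bigr)^{1-1/q}\leqslant(h^2)^{1-1/q}.$$
So KL-UCB-Min is asymptotically optimal and has regret at most $480\,K^{1-1/q}T^{1/q}$. The theorems also cover models with infinitely many constraints, such as the distributions over $[0,1]$ with a concave distribution function.

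## 3. Tools

### 3.1 Classical Facts on the Kullback–Leibler Divergence

We use the following results, valid on Polish spaces.

- **(F1)** $\mathrm{KL}(\nu,\nu')=\sup_f\{\nu(f)-\ln\nu'(\mathrm e^f)\}$, where $f$ ranges over the bounded continuous functions (Donsker–Varadhan; see Dembo and Zeitouni, 1998, Lemma 6.2.13). Hence $\mathrm{KL}$ is jointly weakly lower semicontinuous. On $\mathbb R$, the $f_j$ suffice, by dominated convergence.
- **(F2)** If $\mathcal A$ is a weakly closed convex set of distributions, the empirical distribution of $n$ draws from $\nu$ satisfies $\mathbb P[\widehat\nu_n\in\mathcal A]\leqslant\exp(-n\inf_{\zeta\in\mathcal A}\mathrm{KL}(\zeta,\nu))$ (Csiszár, 1984, Theorem 1).
- **(F3)** For every strategy and every $[0,1]$-valued function $W$ of the history up to round $T$,
$$\sum_a\mathbb E_{\underline\nu}[N_a(T)]\,\mathrm{KL}(\nu_a,\nu'_a)\geqslant\mathrm{kl}\bigl(\mathbb E_{\underline\nu}[W],\mathbb E_{\underline\nu'}[W]\bigr)\geqslant2\bigl(\mathbb E_{\underline\nu}[W]-\mathbb E_{\underline\nu'}[W]\bigr)^2,$$
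where $\mathrm{kl}$ is the Bernoulli divergence (Garivier, Ménard, and Stoltz, 2019).

To recover the Graves–Lai bound, apply (F3) to $\underline\nu'\in\mathcal B(\underline\nu)$, with $W$ the fraction of pulls in $S^\star(\underline\nu)$. The middle term is at least $(1-o(1))\ln T$. So every limit point of $(\mathbb E[N_a(T)]/\ln T)_{a\notin S^\star}$ becomes feasible in (2) after an arbitrarily small increase.

### 3.2 Samples and Plans

A sample is *accurate* at precision $m$ if it lies within $r_m$ of the true problem.

**Lemma 5.** *We have $r_m\to0$. For $n\geqslant m$ and every $\nu$ occurring in $\mathcal M$,*
$$\mathbb P[\rho(\widehat\nu_n,\nu)>r_m]\leqslant\exp(-nm^{-2/5})\leqslant\exp(-n^{3/5}).$$

*Proof.* Fix $\varepsilon>0$ and a compact set of mass at least $1-\varepsilon$ under every such $\nu$. Split it into $L$ cells of diameter at most $\varepsilon$. Replace a test function by its infimum on each cell, and by $0$ outside the compact set. This bounds $\rho(\widehat\nu_n,\nu)$ by the sum of the errors on the masses of the cells, plus $\varepsilon$, plus the empirical mass outside. So $\delta_n\leqslant\sqrt{L/n}+2\varepsilon$, and $\delta_n\to0$.

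One observation changes $\rho(\widehat\nu_n,\nu)$ by at most $1/n$. McDiarmid's inequality therefore bounds the probability by $\exp(-2n(3r_m/4)^2)\leqslant\exp(-nr_m^2)$. ∎

The next lemma contains all that we need about plans.

**Lemma 6.** *Let $\underline\nu$ be the true problem, and let $\underline\xi$ be a point of the net at precision $m$, with plan $(S,\eta,\gamma)$.*

*(i) If $\underline\xi$ is the center of an accurate sample, then $S^\star(\underline\nu)\subseteq S$ and $\sum_a\eta_a\Delta_a(\underline\nu)\leqslant\gamma$. Moreover, every accurate sample confirms $\underline\xi$.*

*(ii) If $S$ contains no optimal arm, then a sample of fixed sizes $n_a\geqslant\eta_a\ln t$ confirms $\underline\xi$ with probability at most $1/t$.*

*For every $\varepsilon>0$, the following also hold for all $m\geqslant m_0(\underline\nu,\varepsilon)$.*

*(iii) If $\underline\xi$ is the center of an accurate sample, then $S=S^\star(\underline\nu)$ and $\gamma\leqslant\overline c(\underline\nu)+\varepsilon$.*

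*(iv) The bound of (ii) holds whenever $S$ is eligible and contains a suboptimal arm.*

*Proof.* (i) Some point of the net is within $r_m$ of $\underline\nu$, hence within $2r_m$ of the sample. So $\rho(\underline\xi,\underline\nu)\leqslant3r_m$. Thus $\underline\nu$ is a neighbor, and accurate samples are within $4r_m$ of $\underline\xi$.

(ii) Closed $\rho$-balls are convex. Apply (F2) to each arm and multiply the bounds. As $\underline\nu\in\mathrm{Alt}(S)$, condition (3) shows that the product is at most $1/t$.

(iii) All neighbors are within $8r_m$ of $\underline\nu$. So $S=S^\star(\underline\nu)$ once $\varepsilon_m$ is smaller than every positive gap of $\underline\nu$.

Let $\eta^0$ be feasible in the definition of $\overline c(\underline\nu)$, and let $s>1$. Define $\eta^m_a=A_m$ for $a\in S$ and $\eta^m_a=s\eta^0_a$ otherwise. We claim that $\eta^m$ is safe for all large $m$ and all $\underline\xi$ within $3r_m$ of $\underline\nu$.

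If not, then along a subsequence there are $\underline\zeta^m$ within $7r_m$ of $\underline\nu$, and $\underline\nu^m\in\mathrm{Alt}(S)$, such that
$$\sum_a\eta^m_a\,\mathrm{KL}(\zeta^m_a,\nu^m_a)<1.$$
By tightness, we may assume that $\underline\nu^m$ converges weakly to some $\underline\nu'$. Since $A_m\to\infty$, lower semicontinuity gives $\nu'_a=\nu_a$ for $a\in S$. Hence $\underline\nu'\in\overline{\mathcal B}(\underline\nu)$. Lower semicontinuity also gives $\sum_a\eta^0_a\mathrm{KL}(\nu_a,\nu'_a)\leqslant1/s$, which contradicts the feasibility of $\eta^0$.

The price of $\eta^m$ is at most $s\sum_a\eta^0_a(\Delta_a(\underline\nu)+\varepsilon_m)+KA_m\varepsilon_m$, and $A_m\varepsilon_m\to0$. We conclude by taking $\eta^0$ nearly optimal and $s$ close to $1$.

(iv) By (ii), we may assume that $S$ contains a suboptimal arm $a$ and an optimal arm $b$. The model is then unstructured. Arms of $S$ have gaps at most $\varepsilon_m$ in $\underline\xi$, so $|\mathrm E(\xi_a)-\mathrm E(\xi_b)|\leqslant\varepsilon_m$. For large $m$, some $i\in\{a,b\}$ therefore satisfies $|\mathrm E(\xi_i)-\mathrm E(\nu_i)|\geqslant\Delta_a(\underline\nu)/3$.

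By uniform continuity, $\rho(\xi_i,\nu_i)\geqslant\delta$ for some $\delta>0$ depending only on $\underline\nu$. By (F2) and Pinsker's inequality, the probability of confirmation is at most $\exp(-2A_m(\delta-4r_m)^2\ln t)$. This is at most $1/t$ for large $m$. ∎

### 3.3 The Modulus $\omega$ and the Estimation of Expectations

The results of this subsection are essentially due to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). We prove the versions that we need.

For $\nu,\nu'$ with densities $u,v$, let $\nu^{(s)}=(1-s)\nu+s\nu'$. For $s\in[0,1/2]$, both $h^2$ and $\mathrm{KL}$ between $\nu^{(1/2-s)}$ and $\nu^{(1/2)}$ are bounded by the chi-square divergence, which equals
$$2s^2\int\frac{(u-v)^2}{u+v}\leqslant4s^2\,h^2(\nu,\nu').\tag{8}$$

**Lemma 7.** *The function $\omega$ is non-decreasing, concave, and positive on $(0,\infty)$. It tends to $0$ at $0$. For $A\geqslant1$, we have $\omega(Ax)\leqslant2\sqrt A\,\omega(x)$.*

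*Proof.* Concavity follows from the joint convexity of $h^2$, and positivity follows from concavity and $\omega(2)>0$. The limit follows from (1) and $\rho\leqslant h$. The last claim is (8) with $s=1/(2\sqrt A)$. ∎

**Lemma 8.** *For each $N$, there is an estimator $\widetilde\mu_N$ based on $N$ draws with the following property. Under each $\nu\in\mathcal C$, there is a random variable $Z_N\geqslant0$ such that*
$$|\widetilde\mu_N-\mathrm E(\nu)|\leqslant4\,\omega\bigl((3+Z_N)/N\bigr)\qquad\text{and}\qquad\mathbb P[Z_N>z]\leqslant\mathrm e^{-z}\ \text{ for all }z.$$

*Proof. Part 1: one confidence level.* Fix $x>0$ and let $\lambda=x/\omega(x)$. For bounded continuous $f$, let
$$\Phi(f;\nu,\nu')=\bigl[\ln\nu(\mathrm e^f)-\lambda\mathrm E(\nu)\bigr]+\bigl[\ln\nu'(\mathrm e^{-f})+\lambda\mathrm E(\nu')\bigr].$$
Take for $f$ continuous approximations of truncations of $\frac12\ln(v/u)$. This shows that $\inf_f\nu(\mathrm e^f)\,\nu'(\mathrm e^{-f})\leqslant(1-h^2/2)^2\leqslant\mathrm e^{-h^2}$. By concavity, $\lambda\,\omega(y)\leqslant\max\{x,y\}$. Hence $\inf_f\Phi\leqslant\lambda\,\omega(h^2)-h^2\leqslant x$.

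The function $\Phi$ is convex and continuous in $f$. It is concave and continuous on the compact convex set $\mathcal C^2$. By Sion's minimax theorem, some $f$ satisfies $\sup_{\mathcal C^2}\Phi\leqslant2x$. After adding a constant to $f$, each of the two brackets is at most $x$ over $\mathcal C$. Markov's inequality then shows that the interval with center $\widehat\nu_N(f)/\lambda$ and radius $2\omega(x)$ misses $\mathrm E(\nu)$ with probability at most $2\mathrm e^{-Nx}$.

*Part 2: all levels at once.* Let $I_k$ be this interval for $x=k/N$. We obtain $\widetilde\mu_N$ by projecting $0$ successively onto $I_1,\dots,I_{2N}$, and finally onto $[\min_{\mathcal C}\mathrm E,\max_{\mathcal C}\mathrm E]$. A projection onto an interval containing $\mathrm E(\nu)$ cannot increase the error.

Let $z\geqslant0$ and $k=\lfloor3+z\rfloor$. If $k\leqslant2N$, the error is at most $4\omega(k/N)$ unless one of $I_k,\dots,I_{2N}$ misses $\mathrm E(\nu)$. This has probability at most $2\mathrm e^{-k}/(1-\mathrm e^{-1})\leqslant\mathrm e^{-z}$. If $k>2N$, the error is always at most $\omega(2)=\omega(k/N)$. It remains to take for $Z_N$ the smallest non-negative value for which the first inequality of the lemma holds. ∎

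## 4. Proofs of the Distribution-Free Bounds

Gaps are non-negative, so extra pulls can only increase the regret. We may therefore let Algorithm 1 complete its attempts and then run its final phase for $T$ rounds. Likewise, we bound the regret of Algorithm 2 over its first $T$ steps.

### 4.1 Theorem 1

Let $T\geqslant T_0$.

*Part 1: a decomposition.* In attempt $n$, we call *basic* the pulls of the pilot and the first $n$ pulls per arm of the check. There are at most $2Kn$ of them. The other pulls are the *surplus*, and there are at most $Km\ln T$ of them.

An attempt is *good* if all the samples it draws are accurate. Given the past, attempt $n$ is not good with probability at most $2K\exp(-n^{3/5})$. So the surplus of the attempts that are not good has an expected regret of at most $2p_mKm\ln T$.

Call a confirmation *false* if its set contains no optimal arm. By Lemma 6(i), this requires an inaccurate pilot. By Lemma 6(ii), a false confirmation thus occurs with probability at most $p_m/T$. The final phase following it contributes at most $p_m$ to the regret.

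By (4), we get
$$R_T\leqslant1/2+\mathbb E[Q_1+Q_2+Q_3],\tag{9}$$
where:

- $Q_1$ is the number of basic pulls;
- $Q_2$ is the regret of the surplus of the good attempts;
- $Q_3$ is the expected regret of the final phase given the attempts, set to $0$ after a false confirmation.

*Part 2: the three terms.* Summing a geometric series gives $Q_1\leqslant4K\ln_+^2V_T$. The final phase uses fresh observations, so $Q_3\leqslant V_T+1/2$.

By Lemma 6(i), a good attempt that draws a check ends the loop. There is thus at most one such attempt, and
$$Q_2\leqslant\gamma\ln T\leqslant\min\{V_T,\ K\ln^2T\}.$$
This proves the bound of part (b).

In the general version, the set of such an attempt is a singleton containing $S^\star(\underline\nu)$. So $Q_2>0$ implies $Q_3=0$. Hence $Q_2+Q_3\leqslant V_T+1/2$, which proves (5). ∎

### 4.2 Theorem 2

For $T<t_1$, the algorithm coincides with $\pi$. Let $T\geqslant t_1$, and let $I$ be the number of indices $i$ with $t_i\leqslant T$. At most $I$ stages have begun by step $T$, and $I=O(\ln\ln T)$.

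*Part 1: completed stages are negligible.* Let $m(i)$ be the size of the group containing $t_i$, so that $m(i)\to\infty$. For $F=\ln$ and for $F=B$, condition (7) gives
$$\sum_m\mathbb E\bigl[F(\tau_m)\mathbb 1_{\{\tau_m\leqslant T\}}\bigr]=\sum_{i\leqslant I}\frac{F(t_i)}{m(i)}\leqslant F(T)\sum_{i\leqslant I}\frac{2^{i-I}}{m(i)}=o\bigl(F(T)\bigr).\tag{10}$$
Also, the index of the stage containing step $T$ is bounded below by a deterministic quantity tending to infinity.

*Part 2: sampling pulls and errors.* We condition on the $\tau_m$. Let $L_m=\ln\min\{\tau_{m+1},T\}\geqslant1$. Up to step $T$, the number of sampling pulls of stage $m$ is at most
$$K\,(2m+3mL_m+1)\leqslant6KmL_m.\tag{11}$$

By Lemma 5, the backup sample of step $t$ is inaccurate with probability at most $K/t^2$. By Lemma 6(i) and (ii), the set $S_t$ contains no optimal arm with probability at most $1/t+K/t^2$. The sampling pulls and the moves of such steps together cost at most
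$$6KI^2\ln T+2K\ln T\leqslant8KI^2\ln T\leqslant g(T).$$

*Part 3: the other moves.* The sets $S_t$ are determined by the $\tau_m$ and the samples. They are independent of the observations and of the randomization of the copies.

In the general version, the remaining moves are either optimal or made by the main copy. The latter makes at most $T$ moves, which cost at most $R^\pi_T(\underline\nu)$. This proves the bound of part (a).

In the unstructured version, the moves before $\tau_1$ cost at most $t_1$. Stage $m$ uses a single copy if its pilot is accurate and its check is accurate at all sizes. This holds with probability at least $1-2p_m$. Otherwise, the stage uses at most $2^K$ copies. A copy whose set contains an optimal arm costs at most $B(\min\{\tau_{m+1},T\})$. The moves of these copies therefore cost at most
$$\sum_m\bigl(1+2^{K+1}p_m\bigr)\,\mathbb E\bigl[B(\min\{\tau_{m+1},T\})\,\mathbb 1_{\{\tau_m\leqslant T\}}\bigr].$$
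The current stage contributes $(1+o(1))B(T)$. The completed stages contribute $o(B(T))$, by (10). As $g=o(B)$, the bound of part (b) follows. ∎

### 4.3 Theorem 3

Let $w=\omega(K/T)$. By Lemma 7,
$$\omega(y)\leqslant2w\bigl(1+\sqrt{yT/K}\bigr)\qquad\text{for all }y\geqslant0.\tag{12}$$
The successive rewards of each arm are i.i.d., and $Z_{a,N}$ denotes the corresponding variable of Lemma 8. Below, $N$ ranges over the powers of $2$. When $s$ ranges over a geometric sequence of ratio $2$ in $[1,\infty)$, we have
$$\sum_s\sqrt{\frac{4+\ln s}s}\leqslant\sum_{k\geqslant0}\frac{2+k/4}{2^{k/2}}\leqslant9,\qquad\sum_s\frac2{\sqrt s}\leqslant7,\qquad\sum_s\sqrt s\,\mathrm e^{-s}\leqslant1.\tag{13}$$

Let $a^\star$ be an optimal arm, and let $a_t$ be the arm pulled at round $t+1$. Since $U_{a^\star}(t)\leqslant U_{a_t}(t)\leqslant U^{\mathrm M}_{a_t}(t)$,
$$R_T\leqslant K\omega(2)+\sum_{t=K}^{T-1}\mathbb E\Bigl[\bigl(\mu^\star-U^{\mathrm{KL}}_{a^\star}(t)\bigr)^++\bigl(\mu^\star-U^{\mathrm M}_{a^\star}(t)\bigr)^++\bigl(U^{\mathrm M}_{a_t}(t)-\mu_{a_t}\bigr)\Bigr].$$

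*Part 1: the KL index of the optimal arm.* For each $j$, the process $\exp\bigl(n\widehat\nu_{a^\star,n}(f_j)\bigr)/\nu_{a^\star}(\mathrm e^{f_j})^n$ is a martingale with expectation $1$. Ville's inequality and a union bound over $j$ give
$$\mathbb P\bigl[U^{\mathrm{KL}}_{a^\star}(t)<\mu^\star\bigr]\leqslant1/(t\ln^2t).\tag{14}$$
These bounds sum to at most $3$. Together with the first $K$ rounds, this part costs at most $(K+3)\,\omega(2)\leqslant\frac52K\cdot2\sqrt{2T/K}\,w\leqslant8Tw$.

*Part 2: the MOSS index of the optimal arm.* By Lemma 8, $(\mu^\star-U^{\mathrm M}_{a^\star}(t))^+\leqslant4\omega(Y_t)$, where
$$Y_t=\sup_N\frac{3+Z_{a^\star,N}}N\,\mathbb 1_{\{Z_{a^\star,N}>\ell_{t,N}\}}.$$
The $Z_{a,N}$ are stochastically smaller than a standard exponential variable. So
$$\mathbb E\bigl[\sqrt{Y_t}\bigr]\leqslant\sum_N\mathrm e^{-\ell_{t,N}}\sqrt{\frac{4+\ell_{t,N}}N}\leqslant16\sqrt{\frac Kt}.$$
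Here we used (13), with $s=t/(KN)$ for $N\leqslant t/K$ and with $s=KN/t$ otherwise. By (12) and $\sum_{t\leqslant T}t^{-1/2}\leqslant2\sqrt T$, this part costs at most $8w(T+32T)=264\,Tw$.

*Part 3: the pulled arms.* With $N$ the power of $2$ used by arm $a_t$ at round $t$,
$$U^{\mathrm M}_{a_t}(t)-\mu_{a_t}\leqslant8\,\omega(Y'_t),\qquad\text{where}\quad Y'_t=\frac{3+Z_{a_t,N}+\ell_{T,N}}N.$$
Each pair $(a,N)$ occurs in at most $N$ rounds. By (13), the rounds with $N\leqslant T/K$ contribute at most
$$K\sum_{N\leqslant T/K}\sqrt{N(4+\ell_{T,N})}\leqslant9\sqrt{KT}$$
to $\sum_t\mathbb E[\sqrt{Y'_t}]$.

For the other rounds, let $s=KN/T>1$. Then $\sqrt{Y'_t}\leqslant2\sqrt{K/T}+\sqrt{(Z_{a_t,N}-s)^+/N}$. These rounds contribute at most
$$2\sqrt{KT}+K\sum_{N>T/K}\sqrt N\,\mathrm e^{-KN/T}\leqslant3\sqrt{KT}.$$
By (12), this part costs at most $16w(T+12T)=208\,Tw$. The three parts add up to $480\,Tw$.

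*Part 4: the lower bound.* Let $\mathcal D$ be convex. Take $\nu,\nu'\in\mathcal D$ with $h^2(\nu,\nu')\leqslant K/T$ and $\Delta=\mathrm E(\nu')-\mathrm E(\nu)>0$, and fix any strategy. When all arms have distribution $\nu^{(1/3)}$, some arm $a$ satisfies $\mathbb E[N_a(T)]\leqslant T/K$.

Give this arm the distribution $\nu^{(1/2)}$ instead. By (8), the left-hand side of (F3) is at most $1/9$. In the new problem, we thus have $\mathbb E[N_a(T)]/T\leqslant1/2+1/\sqrt{18}\leqslant3/4$. All other arms have gap $\Delta/6$, so the regret is at least $T\Delta/24$. We conclude by taking the supremum over $\nu$ and $\nu'$. ∎

## 5. Proofs of the Distribution-Dependent Bounds

In Sections 5.1 and 5.2, we fix $\varepsilon>0$ and a problem $\underline\nu$ whose set $S^\star$ is eligible. This covers parts (a) and (b) at once. We write $c'=\overline c(\underline\nu)+\varepsilon$.

### 5.1 Theorem 1

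Let $T$ be large enough that $m\geqslant m_0(\underline\nu,\varepsilon)$. By Lemma 6(iii) and (iv), a set containing a suboptimal arm is confirmed with probability at most $p_m/T$. So (9) remains valid if all these confirmations are counted as false. With this convention, $Q_3=0$ as soon as something is confirmed.

*Case 1: $V_T\leqslant c'\ln T$.* At most one of $Q_2$ and $Q_3$ is non-zero. Hence
$$R_T\leqslant V_T+4K\ln_+^2V_T+1\leqslant c'\ln T+o(\ln T).$$

*Case 2: $V_T>c'\ln T$.* For large $T$, we have $\ln^2V_T\geqslant m$, so the loop is not empty. By Lemma 6(iii), every good attempt draws a check, and it therefore ends the loop. Also, $Q_2\leqslant c'\ln T$.

Attempt $2n$ takes place only if attempt $n$ was not good. So
$$\mathbb E[Q_1]\leqslant2Km+\sum_{n\geqslant m}8K^2n\,\mathrm e^{-n^{3/5}}=o(\ln T).$$
The last scheduled attempt has $n>(\ln^2V_T)/2$. So
$$\mathbb E[Q_3]\leqslant2K\,(V_T+1/2)\exp\Bigl(-\bigl(\tfrac12\ln^2V_T\bigr)^{3/5}\Bigr),$$
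which is bounded.

In both cases, $R_T\leqslant c'\ln T+o(\ln T)$. Letting $\varepsilon\to0$ proves (6). ∎

### 5.2 Theorem 2

The stages $m<m_0(\underline\nu,\varepsilon)$ end by a deterministic time, so they cost $O(1)$. We consider the other stages and condition on the $\tau_m$.

*Part 1: the moves.* If $S_t\subseteq S^\star$, then $S_t$ is eligible and the move is optimal. By Lemma 6(iii), this inclusion can fail at a step $t$ of stage $m$ in two ways only. Either the pilot was inaccurate and its plan is still alive, or the backup sample is inaccurate. By Lemma 6(iv), the probability of failure is at most $p_m/t+K/t^2$. Since $m\to\infty$ with $t$, the moves cost $o(\ln T)$.

*Part 2: the sampling pulls.* With probability at least $1-2p_m$, the pilot of stage $m$ is accurate and its check is accurate at all sizes. The plan is then alive throughout the stage, and its price is at most $c'$. On the complementary event, we use (11). The sampling pulls of a stage that has begun thus cost at most
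$$2Km+(c'+12Kmp_m)\,L_m.$$
The terms $2Km$ sum to $O(I^2)=o(\ln T)$. As $mp_m\to0$, the current stage contributes $(c'+o(1))\ln T$. The completed stages contribute $o(\ln T)$, by (10). Letting $\varepsilon\to0$ proves (6). ∎

### 5.3 Theorem 4

Fix $0<k'<k<\mathcal K^{\geqslant}_{\inf}(\nu_a,\mu^\star)$. By (F1), the open sets
$$O_j=\bigl\{\nu'\in\mathcal D:\ \nu_a(f_j)-\ln\nu'(\mathrm e^{f_j})>k\bigr\}$$
cover the compact set $\{\nu'\in\mathcal D:\mathrm E(\nu')\geqslant\mu^\star\}$. Let $O_1,\dots,O_J$ cover it. The complement of their union is compact, and $\mathrm E<\mu^\star$ on it. So they also cover $\{\mathrm E\geqslant\mu^\star-\delta\}$ for some $\delta\in(0,\Delta_a)$.

If arm $a$ is pulled at round $t+1>K$, then $U^{\mathrm{KL}}_a(t)\geqslant\mu^\star-\delta$ or $U_{a^\star}(t)<\mu^\star-\delta$.

*Part 1: the first event.* Let $n=N_a(t)$. The distribution achieving $U^{\mathrm{KL}}_a(t)$ lies in some $O_j$ with $j\leqslant J$, so
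$$n\bigl(k+\widehat\nu_{a,n}(f_j)-\nu_a(f_j)\bigr)\leqslant\beta_T,\qquad\text{where }\beta_T=\ln\bigl(J(J+1)\,T\ln^2T\bigr).$$
If $n>\beta_T/k'$, this forces $\widehat\nu_{a,n}(f_j)<\nu_a(f_j)-(k-k')$. The $f_j$ are bounded, so by Hoeffding's inequality the probabilities of these deviations are summable over $n$. Each value of $n$ corresponds to at most one pull. The first event thus accounts for at most $\beta_T/k'+O(1)$ pulls in expectation.

*Part 2: the second event.* We show that its probabilities are summable over $t$. By (14), it suffices to consider $U^{\mathrm M}_{a^\star}(t)<\mu^\star-\delta$. In that case, for some $N$, writing $Z=Z_{a^\star,N}$ and $\ell=\ell_{t,N}$,
$$\omega\bigl((3+Z)/N\bigr)>\omega\bigl((3+\ell)/N\bigr)+\delta/4.$$
As $\omega$ is concave and at most $1$, this gives $3+Z>(1+\delta/4)\,\ell$. It also gives $3+Z>yN$, where $y>0$ is such that $\omega(y)\leqslant\delta/4$.

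A convex combination of these two inequalities yields $3+Z>(1+\kappa)\ell+\kappa N$, for some $\kappa>0$ depending only on $\delta$ and $y$. Therefore,
$$\sum_t\mathbb P\bigl[U^{\mathrm M}_{a^\star}(t)<\mu^\star-\delta\bigr]\leqslant\sum_N\mathrm e^{3-\kappa N}\sum_{t\geqslant1}\min\Bigl\{1,\frac{KN}t\Bigr\}^{1+\kappa}\leqslant\sum_N\mathrm e^{3-\kappa N}KN\Bigl(1+\frac1\kappa\Bigr)<\infty.$$
Hence $\limsup\mathbb E[N_a(T)]/\ln T\leqslant1/k'$. We conclude by letting $k'$ increase to $\mathcal K^{\geqslant}_{\inf}(\nu_a,\mu^\star)$. ∎

## 6. Reflections on the Strategies and on Their Scope

### 6.1 Why Draw a Pilot Sample?

Garivier et al. (2022, Section 7.2) trace their need for a switch to the shape of the set $\{\zeta:\mathcal K_{\inf}(\zeta,\mu)\geqslant u\}$. It is the complement of a convex set, so (F2) does not apply, and their deviation inequality carries a polynomial factor. Ming et al. (2026) have since removed this factor for rewards in $[0,1]$.

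In general models, no such inequality can hold. For example, $\mathcal K_{\inf}(\widehat\nu_n,\mu)$ is infinite as soon as all distributions of $\mathcal D$ are atomless. The pilot avoids the difficulty by selecting one small ball inside the non-convex set before the check is drawn. A ball is convex, so (F2) applies with no extra factor, whatever the size of the model. Adaptation to the distributions is paid for by the pilot, which costs $o(\ln T)$ pulls in expectation.

### 6.2 Ties in Structured Models

In a structured model, a clearly suboptimal arm may be the best source of information on two nearly tied arms. Asymptotic optimality at the exact tie then forbids what minimax optimality requires.

**Proposition 9.** *Consider three Bernoulli arms with means*
$$1/2,\qquad1/2+\theta^3/4,\qquad1/4+\theta/8,\qquad\text{where }\theta\in[-1,1].$$
*Then $V_T=O(T^{2/5})$. However, every strategy with regret $o(T^{1/3})$ at $\theta=0$ has worst-case regret at least $(1/16-o(1))\sqrt T$.*

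*Proof.* Pull arm 3 exactly $n=\lceil T^{2/5}\rceil$ times. Then commit to arm 2 if the average reward exceeds $1/4$, and to arm 1 otherwise. By Hoeffding's inequality, the regret is at most
$$n+T|\theta|^3\mathrm e^{-n\theta^2/32}=O\bigl(n+Tn^{-3/2}\bigr)=O(T^{2/5}).$$

Now take a strategy as in the statement. At $\theta=0$, we have $\mathbb E[N_3(T)]=o(T^{1/3})$, and some $a\in\{1,2\}$ satisfies $\mathbb E[N_a(T)]\leqslant T/2$. Choose $\theta=\pm T^{-1/6}$ so that $a$ is optimal. The left-hand side of (F3), between the parameters $0$ and $\theta$, is at most
$$(1+o(1))\,T\theta^6/8+o(T^{1/3})\,\theta^2=1/8+o(1).$$
So $\mathbb E_\theta[N_a(T)]\leqslant(3/4+o(1))T$. The other arms have gaps at least $1/(4\sqrt T)$, and the claim follows. ∎

### 6.3 What Is Not Proved

On problems that are not regular, we obtain $\overline c$ and not $c$. The example of Ramdas (2026) shows that some condition is needed, but we do not claim that ours is the weakest.

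We give no rate for the $o(\ln T)$ terms, whereas Garivier et al. (2022) obtain a second-order term of order $-\ln\ln T$ for rewards in $[0,1]$. We also make no claim of computational efficiency.

Finally, we do not know the exact order of the smallest additive term that can replace $4K\ln_+^2V_T$ in (5).
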